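# A Short Proof of Stabilization with a Specified External Gain for Linear MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Zhu, Chen, Chen and Hill on linear MIMO systems with external perturbation. The theorem concerns a controllable system whose first $l$ Markov parameters vanish, where $l+1$ is the controllability index. It asserts that state feedback can stabilize such a system with any prescribed positive gain from the perturbation to the output. We prove it by applying a deadbeat gain of the Euler discretization to the continuous-time system. One finite sum then gives the Lyapunov function, and one telescoping identity gives the gain. The argument needs no normal form, backstepping, Riccati equation or estimate of the feedback matrix. The accompanying output feedback theorem is also recovered, when the perturbation is measured and a stabilizing observer gain exists.

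*Key words:* stabilization, external gain, almost disturbance decoupling, deadbeat control.

## 1 Introduction

A stabilizing controller for a linear system always yields a finite gain from an external perturbation to the output. Small gain designs for networks need more, because the gain must lie below a level dictated by the other subsystems. Zhu, Chen, Chen and Hill [1] call this the $\gamma$-stabilization problem. Their main theorem [1, Theorem 3.1] solves it by state feedback for every $\gamma>0$, assuming controllability and the vanishing of certain Markov parameters. Their proof builds a block triangular normal form by repeated singular value decomposition (SVD), locates the output in that form by a nested induction, and then applies backstepping. The last stage is written out for two blocks. The purpose of this paper is to give a short and complete proof under the same assumptions.

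The closest earlier topic is almost disturbance decoupling, developed by Willems [2], Trentelman [3], and Weiland and Willems [4]. The existence statement of [1] can also be deduced from that theory together with the bounded real lemma, so our contribution is the proof. The geometric theory decomposes almost controllability subspaces into chains and approximates them by controlled invariant subspaces with fast modes. Explicit designs use eigenstructure assignment [5]. Under the present assumptions, the shortest conventional route known to us starts from the Brunovský form [6]. One shows that the output involves only the heads of the longest chains, stabilizes and rescales each chain, and estimates the perturbation in the scaled coordinates. All these arguments first decompose the system, in order to track where the large feedback coefficients act.

We avoid the decomposition by working with the Euler discretization of step $h$. A deadbeat feedback brings its state to zero in $l+1$ steps, while no input can affect its output during the first $l$ steps. The entire closed-loop output sequence is therefore known without knowing the feedback matrix, and it stays bounded as $h\to0$. The perturbation enters each step with a factor $h$, so its effect on the output is small. An elementary inequality for quadratic forms carries this conclusion to continuous time.

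The ingredients are classical. The construction of deadbeat gains from nested subspaces goes back to Kalman; see [7, 8]. Our Lyapunov function is the usual series solution of a discrete Lyapunov equation. Placing repeated poles far to the left is standard in high gain theory [2, 3]. Willems [9] related approximate decoupling to feedforward control, considering both time domains. Karafyllis and Krstic [10, Example 3.8] observed in a second-order example that a sampled deadbeat law also stabilizes in continuous time. We are not aware of an earlier proof that combines these ingredients as below.

Section 2 states the problem. Section 3 proves the state feedback theorem and its output feedback extension. Section 4 works out an example, and Section 5 concludes. Two auxiliary proofs are given in the Appendix. No result of [1] is used in any proof.

## 2 Problem Formulation and Motivation

The plant is

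$$
\dot x=Ax+Bu+R\zeta,\qquad y=Cx, \tag{1}
$$

with state $x\in\mathbb R^n$, control $u\in\mathbb R^m$, output $y\in\mathbb R^p$ and perturbation $\zeta\in\mathbb R^q$. We use the Euclidean norm and its induced matrix norm. A linear controller, static or dynamic, produces a closed loop

$$
\dot x_c=A_cx_c+R_c\zeta,\qquad y=C_cx_c. \tag{2}
$$

The following terminology comes from [1].

**Definition 2.1.** Let $A_c$ be Hurwitz. The system (2) has *external gain* $\gamma$ if some positive definite quadratic form $V(x_c)$ and some $\alpha,\beta>0$ with $\beta/\alpha=\gamma$ satisfy

$$
\dot V\le-\alpha\|y\|^2+\beta\|\zeta\|^2\qquad\text{for all }x_c,\ \zeta. \tag{3}
$$

A controller solves the *$\gamma$-stabilization problem* if it makes $A_c$ Hurwitz and gives (2) external gain $\gamma$.

**Remark 2.1.** Suppose that $N$ such closed loops receive a common perturbation, which a stable system of external gain $\gamma_\zeta$ generates from their outputs. The small gain condition for this network is $N\gamma\gamma_\zeta<1$ [1, Proposition 2.1]. This is why arbitrarily small values of $\gamma$ are of interest.

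## 3 Main Results: $\gamma$-Stabilization by Deadbeat Feedback

We first construct a feedback matrix for each step size $h>0$, and then show that every sufficiently small $h$ solves the problem.

### 3.1 A Deadbeat Gain

The hypotheses of [1] involve an integer $l$, defined as follows. Start from $(\Phi_0,\Gamma_0)=(A,B)$, and stop when $\Gamma_j$ is zero or has full row rank. Otherwise, take an orthogonal matrix $[\tilde U\ \ \bar U]$ of left singular vectors of $\Gamma_j$, with $\operatorname{im}\tilde U=\operatorname{im}\Gamma_j$, and set

$$
\Phi_{j+1}=\bar U^{\mathsf T}\Phi_j\bar U,\qquad \Gamma_{j+1}=\bar U^{\mathsf T}\Phi_j\tilde U. \tag{4}
$$

The size of $\Phi_j$ decreases and stays positive, so the recursion stops at some index $l$, called the *number of SVD steps*.

**Assumption 3.1.** $(A,B)$ is a controllable pair.

**Assumption 3.2.** $CA^jB=0$ whenever $0\le j<l$.

Write $\mathcal R_k(A,B)=\operatorname{im}[B\ \ AB\ \cdots\ A^{k-1}B]$, with $\mathcal R_0(A,B)=\{0\}$. The recursion (4) plays no part in the design. We need only the following fact about $l$, which is familiar from the staircase algorithm [11] and is proved in the Appendix.

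**Lemma 3.1.** *Under Assumption 3.1, $l+1$ is the controllability index, that is, the least $k$ with $\mathcal R_k(A,B)=\mathbb R^n$.*

**Lemma 3.2.** *Under Assumptions 3.1 and 3.2, for every $h>0$ there is a matrix $K$ such that $E=I+h(A+BK)$ satisfies*

$$
E^{l+1}=0,\qquad CE^j=C(I+hA)^j\quad(0\le j\le l). \tag{5}
$$

**Proof:** Put $F=I+hA$ and $\mathcal R_j=\mathcal R_j(A,B)$. Each of $F$ and $A$ is a polynomial of degree one in the other, so $\mathcal R_j(F,hB)=\mathcal R_j$. Hence the states that the Euler model $x^+=Fx+hBu$ can reach from $x$ in $j$ steps form the set $F^jx+\mathcal R_j$.

Let $\mathcal S_j$ be the subspace of states that this model can steer to zero in $j$ steps. By Lemma 3.1,

$$
\{0\}=\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots\subseteq\mathcal S_{l+1}=\mathbb R^n .
$$

Build a basis of $\mathbb R^n$ by successive extension along this chain. For a basis vector $v$ added at stage $j$, define $Kv$ to be the first input of a sequence that steers $v$ to zero in $j$ steps. Then $Ev\in\mathcal S_{j-1}$. Thus $E\mathcal S_j\subseteq\mathcal S_{j-1}$ for $1\le j\le l+1$, and $E^{l+1}=0$.

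Finally, $E^jx\in F^jx+\mathcal R_j$ for every $x$, and $C\mathcal R_j=\{0\}$ for $j\le l$ by Assumption 3.2. This gives the second identity. ∎

### 3.2 Static State Feedback

The next theorem is [1, Theorem 3.1], supplemented by an explicit choice of the design parameter. Define

$$
c(h)=1+\sum_{j=0}^{l}2^j\,\|C(I+hA)^jR\|^2 .
$$

This function does not involve $K$, and it is bounded as $h\to0$.

**Theorem 3.1 (State Feedback).** *Let (1) satisfy Assumptions 3.1 and 3.2, with $R$ arbitrary. For every $\gamma>0$, some controller $u=Kx$ solves the $\gamma$-stabilization problem. Specifically, one may take any $h>0$ with $2h^2c(h)\le\gamma$ and any $K$ satisfying (5).*

**Proof:** Every small $h>0$ satisfies the condition, and Lemma 3.2 supplies $K$. Since $E$ is nilpotent, all eigenvalues of $A+BK=(E-I)/h$ equal $-1/h$, so this matrix is Hurwitz.

Choose $\varepsilon>0$ with $\varepsilon\sum_{j=0}^l2^j\|E^jR\|^2\le1$, and define the positive definite quadratic form

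$$
V(x)=\sum_{j=0}^{l}2^j\left(\|CE^jx\|^2+\varepsilon\|E^jx\|^2\right).
$$

The first identity in (5) makes $V(x)-2V(Ex)$ telescope, and the second bounds $V(R\zeta)$:

$$
V(x)-2V(Ex)=\|y\|^2+\varepsilon\|x\|^2,\qquad V(R\zeta)\le c(h)\|\zeta\|^2. \tag{6}
$$

The closed-loop equation can be written exactly as $x+h\dot x=Ex+hR\zeta$. Moreover, $V(x+h\dot x)=V(x)+h\dot V+h^2V(\dot x)$, and $V(a+b)\le2V(a)+2V(b)$ for all $a,b$. Therefore

$$
V(x)+h\dot V\le V(Ex+hR\zeta)\le2V(Ex)+2h^2V(R\zeta).
$$

Substituting (6) gives

$$
h\dot V\le-\|y\|^2-\varepsilon\|x\|^2+\gamma\|\zeta\|^2. \tag{7}
$$

Thus (3) holds with $\alpha=1/h$ and $\beta=\gamma/h$. ∎

**Remark 3.1.** The matrices $K$ and $E$ may be very large when $h$ is small. This affects only $\varepsilon$, which is chosen last and does not enter the gain. Indeed, expanding $\big((1+hs)I-E\big)^{-1}$ and using (5) gives the closed-loop transfer matrix without reference to $K$:

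$$
C(sI-A-BK)^{-1}R=h\sum_{j=0}^{l}\frac{C(I+hA)^jR}{(1+hs)^{j+1}}. \tag{8}
$$

### 3.3 Extension to Dynamic Output Feedback

The synchronization design of [1] uses the augmented plant

$$
\dot X=\bar AX+\bar Bu+\bar R\zeta,\qquad y=\bar CX,\qquad X=\operatorname{col}(x,z), \tag{9}
$$

where $B$ has full column rank, $B^+B=I$, and

$$
\bar A=\begin{bmatrix}A&BQ\\0&M+NQ\end{bmatrix},\quad
\bar B=\begin{bmatrix}B\\N\end{bmatrix},\quad
\bar R=\begin{bmatrix}R\\NB^+R\end{bmatrix},\quad
\bar C=\begin{bmatrix}C&0\end{bmatrix}.
$$

For completeness we recover [1, Theorem 3.2], using the change of variables introduced there. As in [1], the controller has access to $\zeta$.

**Theorem 3.2 (Dynamic Output Feedback).** *Let $M$ be Hurwitz, and let $L$ make $\bar A-L\bar C$ Hurwitz. Suppose that $u=Kx$ solves the $\gamma$-stabilization problem for (1), and put $\bar K=[K\ \ {-Q}]$. Then*

$$
u=\bar K\chi,\qquad \dot\chi=\bar A\chi+L(y-\bar C\chi)+\bar Bu+\bar R\zeta
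$$

*solves the $\gamma$-stabilization problem for (9).*

**Proof:** In the variables $x$, $\phi=z-NB^+x$ and $e=\chi-X$, the closed loop is

$$
\begin{aligned}
\dot x&=(A+BK)x+B\bar Ke+R\zeta,\qquad y=Cx,\\
\dot\phi&=M\phi+(MNB^+-NB^+A)x,\\
\dot e&=(\bar A-L\bar C)e .
\end{aligned}
$$

This is a cascade of three Hurwitz systems, so it is Hurwitz.

First let $K$ and $V$ come from Theorem 3.1. By (7) and Young's inequality, there is $b>0$ such that

$$
h\dot V\le-\|y\|^2+\gamma\|\zeta\|^2-\tfrac{\varepsilon}{2}\|x\|^2+b\|e\|^2 .
$$

Since $M$ and $\bar A-L\bar C$ are Hurwitz, there are positive definite quadratic forms $V_\phi(\phi)$ and $V_e(e)$ with $\dot V_\phi\le\|x\|^2$ and $\dot V_e=-\|e\|^2$. Then $hV+\frac\varepsilon2V_\phi+bV_e$ satisfies (3) with $\alpha=1$ and $\beta=\gamma$.

For an arbitrary $K$ as in the statement, apply Lemma 3.3 below, first part (b) to attach $\phi$ and then part (a) to attach $e$. ∎

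The lemma is needed only for gains $K$ that come without the margin $\varepsilon\|x\|^2$ in (7). Its proof is in the Appendix.

**Lemma 3.3.** *Let $A_c$ and $H$ be Hurwitz, and let (2) have external gain $\gamma$. For any $G$ of suitable size, each of the following systems, with output $y=C_cx_c$, has external gain $\gamma$:*

*(a)* $\ \dot x_c=A_cx_c+Ge+R_c\zeta,\quad \dot e=He$;

*(b)* $\ \dot x_c=A_cx_c+R_c\zeta,\quad \dot\phi=H\phi+Gx_c$.

**Remark 3.2.** The statement in [1] also requires $L$ to make $\bar A-L\bar C$ Hurwitz. The existence of such an $L$ should be read as a hypothesis, since detectability of $(A,C)$ and controllability of $(M,N)$ do not guarantee it. For example, take $A=-I_2$, $B=I_2$, $C=[1\ \ 0]$, $M=-1$, $N=[0\ \ 1]$ and $Q=[0\ \ 2]^{\mathsf T}$. Both properties hold, as do Assumptions 3.1 and 3.2. However, $v=\operatorname{col}(0,1,1)$ satisfies $\bar Av=v$ and $\bar Cv=0$.

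## 4 Numerical Example

Take the nominal agent of [1, Section 5],

$$
A=\begin{bmatrix}-1&1&0&0\\0&0&1&1\\1&-2&-2&0\\3&0&1&2\end{bmatrix},\quad
B=\begin{bmatrix}0&0\\0&1\\2&0\\0&0\end{bmatrix},\quad
C=\begin{bmatrix}1&0&0&0\\0&0&0&1\end{bmatrix},
$$

and let $R=I_4$, so that every state equation is perturbed. Here $[B\ \ AB]$ is nonsingular and $CB=0$, so both assumptions hold with $l=1$. With $k=1/h$, the identities (5) are satisfied by

$$
K=-(CAB)^{-1}C(A+kI)^2=-\begin{bmatrix}3k+2&\tfrac12&k&\tfrac12(k+2)^2\\(k-1)^2&2k-1&1&1\end{bmatrix}.
$$

The transfer matrix (8) becomes $\big((s+2k)C+CA\big)/(s+k)^2$. Since $\|C\|=1$ and $\|CA\|\le4$, we have $c(h)\le2+2(1+4h)^2$. For $h=0.1$, Theorem 3.1 therefore certifies the external gain $\gamma=0.12$ for

$$
K=-\begin{bmatrix}32&0.5&10&72\\81&19&1&1\end{bmatrix}.
$$

## 5 Conclusion

We have proved the $\gamma$-stabilization theorem of [1] under its original two assumptions, by one argument for all values of $l$. The controller is a deadbeat gain of the Euler model, and the two identities in (5) are all that the gain estimate requires. The output feedback theorem follows whenever a stabilizing observer gain exists. The reduction of robust output synchronization to these theorems, which forms the second part of [1], has not been revisited.

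## 6 Appendix

**Proof of Lemma 3.1:** Fix $j<l$ and $k\ge0$. The space $\mathcal R_{k+1}(\Phi_j,\Gamma_j)$ consists of the possible values of $x_{k+1}$ in the system $x_{t+1}=\Phi_jx_t+\Gamma_ju_t$ with $x_0=0$. Write $x_t=\tilde Ua_t+\bar Ub_t$, with $\tilde U,\bar U$ as in (4). Since $\operatorname{im}\Gamma_j=\operatorname{im}\tilde U$, the inputs assign $a_1,\dots,a_{k+1}$ freely, while

$$
b_1=0,\qquad b_{t+1}=\Phi_{j+1}b_t+\Gamma_{j+1}a_t .
$$

Hence $\mathcal R_{k+1}(\Phi_j,\Gamma_j)=\operatorname{im}\tilde U\oplus\bar U\,\mathcal R_k(\Phi_{j+1},\Gamma_{j+1})$. Taking codimensions and iterating gives

$$
\operatorname{codim}\mathcal R_{l+k}(A,B)=\operatorname{codim}\mathcal R_k(\Phi_l,\Gamma_l).
$$

For $k=n$ the left side is zero by controllability, so $\Gamma_l\ne0$. By the stopping rule, $\Gamma_l$ has full row rank. The right side is therefore zero for $k=1$ and positive for $k=0$. ∎

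**Proof of Lemma 3.3:** Put $D=R_cR_c^{\mathsf T}/\gamma$. Normalize $\alpha=1$ in (3) and maximize over $\zeta$. This shows that external gain $\gamma$ is equivalent to the existence of a solution $P_1>0$ of

$$
\rho(P):=A_c^{\mathsf T}P+PA_c+C_c^{\mathsf T}C_c+PDP\le0. \tag{10}
$$

The symmetric solutions of (10) form a closed convex set. They are positive semidefinite because $A_c$ is Hurwitz, so one of them, $P_0$, has least trace.

Suppose that $(A_c+DP_0)^{\mathsf T}w=\lambda w$ with $w\ne0$ and $\operatorname{Re}\lambda>0$. Put $W=\operatorname{Re}(ww^*)\ge0$. Since $WDW\le\|D\|\|W\|W$, for small $t>0$ we have

$$
\rho(P_0-tW)=\rho(P_0)-2t(\operatorname{Re}\lambda)W+t^2WDW\le0,
$$

which contradicts minimality. Thus the spectrum of $A_c+DP_0$ lies in the closed left half-plane. For small $\theta>0$, the matrix $P=(1-\theta)P_0+\theta P_1$ is then a positive definite solution of (10) for which $A_c+DP$ and $-H$ have no common eigenvalue. Consequently there are $S$ and $T>0$ with

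$$
(A_c+DP)^{\mathsf T}S+SH+PG=0,\qquad H^{\mathsf T}T+TH=-I .
$$

For system (a), the left side of (10) evaluated at $\mathcal P=\begin{bmatrix}P&S\\S^{\mathsf T}&\tau T\end{bmatrix}$ is

$$
\operatorname{diag}\big(\rho(P),\ S^{\mathsf T}G+G^{\mathsf T}S+S^{\mathsf T}DS-\tau I\big).
$$

For large $\tau$ this matrix is negative semidefinite and $\mathcal P>0$, which proves (a).

The substitution $P\mapsto\gamma P^{-1}$ in (10) shows that $(A_c,R_c,C_c)$ has external gain $\gamma$ exactly when its transpose $(A_c^{\mathsf T},C_c^{\mathsf T},R_c^{\mathsf T})$ does. The transpose of system (b) has the form (a), so (b) follows. ∎
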